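\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\xs}{x_\star}
\newcommand{\Oh}{\mathcal{O}}

\title{A short convergence analysis of Riemannian Gauss--Newton methods
in terms of the geometric condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Breiding and Vannieuwenhoven that bounds
the local rate and radius of convergence of the Riemannian Gauss--Newton method
in terms of the geometric condition number. The proof takes place in a single
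chart and uses no perturbation theory for singular values or pseudoinverses.
\end{abstract}

\section{Introduction}

Fitting a model to data, for instance a low-rank decomposition to a measured
tensor, is a \emph{parameter identification problem}. The admissible parameters
form a smooth embedded submanifold $\M\subset\R^M$ of dimension $m$, the model is
a smooth map $\Phi:\M\to\R^N$, and the data $y\in\R^N$ need not lie in the image
of $\Phi$. Putting $F:=\Phi-y$, one arrives at the least squares problem
\begin{equation}\label{eqn_ls}
 \min_{x\in\M} f(x),\qquad f(x):=\tfrac12\|F(x)\|^2,
\end{equation}
for which the Riemannian Gauss--Newton (RGN) method
\cite[Section 8.4.1]{AMS} is a standard algorithm.

Let $\xs$ be a local minimizer at which the derivative $\dd_{\xs}F$ is injective,
and let $\varsigma_m$ denote the $m$th largest singular value. The behavior of
the method near $\xs$ is governed by the two numbers
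\begin{equation}\label{eqn_kappa}
 \kappa:=\frac{1}{\varsigma_m(\dd_{\xs}F)}
 \qquad\text{and}\qquad
 \rho:=\|F(\xs)\|,
\end{equation}
the \emph{geometric condition number} \cite[Section 14.3]{BC} of the parameters
and the \emph{residual}. Breiding and Vannieuwenhoven \cite[Theorem 1]{BV} showed
that the RGN method converges linearly, at a rate of order $\kappa^2\rho$, when
this product is small, and quadratically when $\rho=0$. Their radius of
convergence is of order $1/\kappa$ for large $\kappa$. They work in the ambient
space, where the tangent space moves with the iterate. Their proof therefore
relies on two Taylor-type lemmas that must hold uniformly in the base point,
singular value decompositions of rank-deficient matrices, Weyl's inequality, and
Wedin's perturbation theorem for pseudoinverses.

In this letter, we prove their theorem using only the inverse function theorem,
Taylor's theorem on a Euclidean ball, and the Cauchy--Schwarz inequality. The RGN
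direction does not depend on the metric of $\M$, so it can be computed in any
chart. We take a chart that is an isometry \emph{at $\xs$}, which leaves $\kappa$
unchanged. The curvature of $\M$ and the retraction are then collected in one map,
which is expanded at one point. What remains is to test the normal equation
against the new error. The result is Theorem~\ref{thm_main}.

The two underlying ideas are not ours. Charts are used in the convergence proofs
of Absil, Mahony and Sepulchre \cite[Theorems 6.3.2 and 8.2.1]{AMS}, and Manton
\cite{Manton} stresses that Newton-type methods are lifted to manifolds by changes
of coordinates rather than by a metric. These works establish orders of
convergence, but not the dependence of rate and radius on $\kappa$. Using
stationarity to make the residual meet only a \emph{difference} of Jacobians is
the device of the Euclidean analysis of Dennis and Schnabel
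\cite[Theorem 10.2.1]{DS}. Our contribution is to combine the two so that $\kappa$
and the distances in $\R^M$ survive the passage to the chart. In related work,
Ferreira, Gon\c{c}alves and Oliveira \cite{FGO} obtain Euclidean convergence radii
from pseudoinverse perturbation bounds, and Adachi, Okuno and Takeda \cite{AOT}
prove local rates for a damped variant of the RGN method under an error bound
condition.

\section{The Riemannian Gauss--Newton method in a chart}\label{sec_rgn}

From now on $F:\M\to\R^N$ is any smooth map. Norms are Euclidean norms or the
induced operator norms, and $B_\tau(x)$ is the open ball in $\R^M$ with center $x$
and radius $\tau$.

\begin{definition}[Retraction, cf.\ \cite{AMS,BV}]
A \emph{retraction} is a map $(x,\eta)\mapsto R_x(\eta)\in\M$, defined and smooth
near the zero section of the tangent bundle of $\M$, such that $R_x(0)=x$ and
$\dd_0R_x=\id_{\T_x\M}$ for all $x\in\M$.
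\end{definition}

Suppose that $\dd_xF$ is injective. The RGN direction
$\eta=-(\dd_xF)^\dagger F(x)$ is the unique vector in $\T_x\M$ that satisfies the
normal equation
\begin{equation}\label{eqn_normal}
 F(x)+\dd_xF(\eta)\ \perp\ \im \dd_xF,
\end{equation}
and the iterate following $x$ is $x_+:=R_x(\eta)$. Only the inner product of
$\R^N$ occurs in \eqref{eqn_normal}.

Fix a point $\xs\in\M$, and let $P$ be the orthogonal projection of $\R^M$ onto
$T:=\T_{\xs}\M$. The map $\M\to T$, $x\mapsto P(x-\xs)$, has derivative $\id_T$ at
$\xs$. By the inverse function theorem, it restricts to a diffeomorphism from a
neighborhood $\mathcal V$ of $\xs$ in $\M$ onto a neighborhood of $0$ in $T$. Call
the inverse $\varphi$, so that $\varphi(0)=\xs$ and $\varphi'(0)=\id_T$. For small
$z,h\in T$, we express the residual map and the retraction in this chart:
\[
 g(z):=F(\varphi(z)),\qquad
 \Psi(z,h):=R_{\varphi(z)}\bigl(\varphi'(z)h\bigr)-\xs .
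\]
Choose $\delta>0$ so small that $B_\delta(\xs)\cap\M\subset\mathcal V$, which is
possible as $\M$ is embedded, and that $g$ and $\Psi$ are defined and smooth near
$D:=\{z\in T:\|z\|\le2\delta\}$ and $D\times D$, respectively. Let $L>0$ be an
upper bound for the norms of $g''$ and $\Psi''$ on these compact convex sets. The
constants of the main theorem are
\begin{equation}\label{eqn_constants}
 c:=10L\qquad\text{and}\qquad \epsilon':=\min\{\delta,\,1/c\}.
\end{equation}

\begin{lemma}\label{lem_taylor}
For all $z,h\in D$ we have
\begin{gather}
 \|g'(z)-g'(0)\|\le L\|z\|,\qquad
 \|g(0)-g(z)+g'(z)z\|\le\tfrac{L}{2}\|z\|^2, \label{eqn_g}\\
 \|\Psi(z,h)-(z+h)\|\le\tfrac{L}{2}\bigl(\|z\|^2+\|h\|^2\bigr). \label{eqn_psi}
\end{gather}
\end{lemma}

\begin{proof}
The bounds \eqref{eqn_g} are the mean value inequality for $g'$ and Taylor's
theorem for $g$ at $z$. From $\Psi(z,0)=\varphi(z)-\xs$ and
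$\Psi(0,h)=R_{\xs}(h)-\xs$ we see that $\Psi$ vanishes at the origin and has the
derivative $(z,h)\mapsto z+h$ there. So \eqref{eqn_psi} is Taylor's theorem for
$\Psi$ at the origin.
\end{proof}

\section{Main result: A short convergence proof for the RGN method}

The following is \cite[Theorem 1]{BV}, with explicit constants and explicit
remainder terms. For the RGN iterates $x_0,x_1,\ldots$ we write
$e_k:=\|x_k-\xs\|$.

\begin{theorem}\label{thm_main}
Let $\xs\in\M$ be a local minimizer of \eqref{eqn_ls} with $\dd_{\xs}F$ injective.
Take $\kappa,\rho$ from \eqref{eqn_kappa} and $c,\epsilon'$ from
\eqref{eqn_constants}. Then both statements below hold for every $0<\alpha<1$.
\begin{enumerate}
\item (Linear convergence): Suppose that $c\kappa^2\rho/\alpha<1$, and put
\[
 \epsilon:=\min\Bigl\{\frac{1-\alpha}{c\kappa},\
 \frac{\alpha\epsilon'}{1+\alpha+c\kappa^2\rho}\Bigr\}.
\]
From any $x_0\in B_\epsilon(\xs)\cap\M$, all RGN iterates are defined, they
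converge to $\xs$ with $e_{k+1}\le\frac{7}{10}e_k$, and
\[
 e_{k+1}\le\frac{c\kappa^2\rho}{\alpha}\,e_k+c(\kappa+1)\,e_k^2 .
\]
\item (Quadratic convergence): Suppose that $\rho=0$, and put
\[
 \epsilon:=\min\Bigl\{\frac{1-\alpha}{c\kappa},\
 \frac{\alpha\epsilon'}{1+\alpha}\Bigr\}.
\]
From any $x_0\in B_\epsilon(\xs)\cap\M$, all RGN iterates are defined, they
converge to $\xs$, and
\[
 e_{k+1}\le\frac{c(\kappa+1)}{\alpha}\,e_k^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The statement in \cite{BV} allows $c$ to depend on $\alpha$, $F$, $\xs$, $\M$, $R$
and $\epsilon'$. Our $c$ and $\epsilon'$ are independent of $\alpha$, and they
conceal no dependence on $\kappa$ or $\rho$. Indeed, adding $b+BP(x-\xs)$ to
$F(x)$, where $b\in\R^N$ and $B:T\to\R^N$ is linear, changes $F(\xs)$ and
$\dd_{\xs}F$ at will. It only adds the affine map $b+Bz$ to $g$, so the same
$\delta$ and $L$ remain valid. Nor do the constants depend on an arbitrary choice
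of coordinates \cite[Remark 2]{BV}, because $\varphi$ is determined by $\M$ and
$\xs$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The second statement follows from the first with $\rho=0$, so we prove the first.
Let $x\in B_\epsilon(\xs)\cap\M$ and $e:=\|x-\xs\|$. The hypotheses give
\begin{equation}\label{eqn_small}
 e<\delta,\qquad
 L\kappa^2\rho\le\tfrac1{10},\qquad
 L\kappa e\le\tfrac1{10},\qquad
 Le\le\tfrac1{10}.
\end{equation}
Hence $x=\varphi(z)$, where $z=P(x-\xs)$ satisfies $\|z\|\le e$. Put $A:=g'(z)$
and $A_\star:=g'(0)=\dd_{\xs}F$. By \eqref{eqn_g} and \eqref{eqn_small},
\begin{equation}\label{eqn_lower}
 \|Aw\|\ge\|A_\star w\|-Le\|w\|\ge\frac{\|w\|}{2\kappa}
 \qquad\text{for all } w\in T.
\end{equation}
Now $A=\dd_xF\circ\varphi'(z)$, and $\varphi'(z):T\to\T_x\M$ is an isomorphism. So
$\dd_xF$ is injective, and by \eqref{eqn_normal} the RGN direction is
$\eta=\varphi'(z)h$, where $g(z)+Ah\perp\im A$.

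Let $u:=z+h$ and $v:=g(0)-g(z)+Az$, so that $g(z)+Ah=Au-v+g(0)$. This vector is
orthogonal to $Au$. Moreover $g(0)\perp A_\star u$, because $0$ is a critical
point of $\|g\|^2$. Therefore
\begin{equation}\label{eqn_key}
 \|Au\|^2=\langle Au,v\rangle-\bigl\langle (A-A_\star)u,\,g(0)\bigr\rangle
 \le\|v\|\,\|Au\|+\rho\,\|A-A_\star\|\,\|u\|.
\end{equation}
By \eqref{eqn_g} and \eqref{eqn_lower}, the right-hand side is at most
$\bigl(\frac L2e^2+2L\kappa\rho e\bigr)\|Au\|$. Using \eqref{eqn_lower} again, and
then \eqref{eqn_small}, we get
\[
 \|u\|\le2\kappa\|Au\|\le4L\kappa^2\rho\,e+L\kappa\,e^2\le\tfrac12e .
\]
Thus $\|h\|\le\|u\|+\|z\|\le\frac32e<2\delta$. It follows that $x_+=R_x(\eta)$ is
defined and that $x_+-\xs=\Psi(z,h)$. Now \eqref{eqn_psi} and \eqref{eqn_small}
give
\[
 \|x_+-\xs\|\le\|u\|+2Le^2
 \le4L\kappa^2\rho\,e+L(\kappa+2)\,e^2\le\tfrac7{10}e .
\]
In particular $x_+\in B_\epsilon(\xs)\cap\M$, so these bounds apply to every
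iterate in turn. Since $c=10L$ and $\alpha<1$, they imply the asserted ones.
\end{proof}

The last display also shows that the iterates stay in the ball. The induction in
the arXiv version of \cite{BV} announces this step but does not carry it out.

We record two by-products, neither of which is needed for
Theorem~\ref{thm_main}. The first shows that nothing is lost by dropping Wedin's
theorem. Let $P_x$ be the orthogonal projection onto $\T_x\M$, let
$J_x:=\dd_xF\circ P_x$, and let $C$ be a constant with
$\|J_x-J_{\xs}\|\le C\|x-\xs\|$ for $x\in\M$ near $\xs$. The linear coefficient
derived in the proof in \cite{BV} is $\frac{1+\sqrt5}{2\alpha}\,C\kappa^2\rho$.

\begin{proposition}\label{prop_sharp}
Let $\xs$ be as in Theorem~\ref{thm_main}, with no restriction on $\rho$. Then, as
$x\to\xs$ in $\M$,
\[
 \|x_+-\xs\|\le C\kappa^2\rho\,\|x-\xs\|+\Oh(\|x-\xs\|^2).
\]
In particular, the RGN method converges locally whenever $C\kappa^2\rho<1$.
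\end{proposition}

\begin{proof}
We keep the notation of the previous proof. For small $e$, both \eqref{eqn_lower}
and \eqref{eqn_key} hold whatever $\rho$ is, and \eqref{eqn_lower} sharpens to
$\|w\|\le(\kappa+\Oh(e))\|Aw\|$. Differentiating $P(\varphi(z)-\xs)=z$ gives
$P\varphi'(z)=\id_T$. Hence $A-A_\star=(J_x-J_{\xs})\varphi'(z)$, whose norm is at
most $Ce+\Oh(e^2)$. Inserting both bounds into \eqref{eqn_key} yields
$\|u\|\le C\kappa^2\rho\,e+\Oh(e^2)$. Then $\|h\|=\Oh(e)$, and \eqref{eqn_psi}
finishes the proof.
\end{proof}

The second by-product removes the embedding, which \cite{BV} assumes in order to
apply Wedin's theorem.

\begin{proposition}
Theorem~\ref{thm_main} holds on every Riemannian manifold, with errors and balls
measured in the Riemannian distance, and with $\delta$ and $L$ taken in normal
coordinates at $\xs$.
\end{proposition}

\begin{proof}
Take $\varphi:=\exp_{\xs}$ near $0\in T$ and
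$\Psi(z,h):=\varphi^{-1}\bigl(R_{\varphi(z)}(\varphi'(z)h)\bigr)$. Again
$\varphi'(0)=\id_T$, $\Psi(0,0)=0$, and the derivative of $\Psi$ at the origin is
$(z,h)\mapsto z+h$. So Lemma~\ref{lem_taylor} holds. For small $\delta$, a point
at distance $e<\delta$ from $\xs$ is $\varphi(z)$ with $\|z\|=e$, and the distance
from $x_+$ to $\xs$ is $\|\Psi(z,h)\|$. The proof of Theorem~\ref{thm_main} uses
nothing else about the chart.
\end{proof}

\section{Examples}

Two computations of a standard type (compare \cite[Section 10.2]{DS} and
\cite[Lemma 16]{FGO}) show that the powers of $\kappa$ in Theorem~\ref{thm_main}
cannot be improved. In both, $\M=\R$, $R_x(\eta)=x+\eta$ and $\xs=0$. We may take
$\delta=L=C=1$, so that $c=10$ and $\epsilon'=\frac1{10}$ for all $\kappa>0$ and
$\rho\ge0$.

\subsection{Example 1: Nonzero residual}
The map $F(x)=(x/\kappa,\ \rho+x^2/2)$ has condition number $\kappa$ and residual
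$\rho$ at its global minimizer $0$. One step gives
\[
 x_+=\frac{\kappa^2(x^2/2-\rho)}{1+\kappa^2x^2}\,x=-\kappa^2\rho\,x+\Oh(|x|^3).
\]
So the coefficient in Proposition~\ref{prop_sharp} is attained, and the minimizer
repels nearby iterates once $\kappa^2\rho>1$.

\subsection{Example 2: Zero residual}
For $F(x)=x/\kappa-x^2/2$ the condition number at $0$ is again $\kappa$, and
\[
 x_+=-\frac{\kappa\,x^2}{2(1-\kappa x)}.
\]
The quadratic coefficient tends to $\kappa/2$ as $x\to0$. The step is undefined at
$x=1/\kappa$, so the radius of convergence is at most $1/\kappa$.

\end{document}
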